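\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Distribution-free Mixture of Regression Models\\ with Single-index Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies finite mixtures in which each component is an unspecified conditional distribution depending on its own index, and the mixing proportions are unspecified functions of all the predictors. We prove that the single-index structure by itself identifies such a mixture. Suppose that the indices point in different directions and that no component is confined to a low-dimensional space of measures. Then the conditional law of one response determines the number of components and all the indices. It also determines the components and the proportions, unless the proportions satisfy an explicit linear relation, which generic proportions do not. No parametric family, additive error, repeated measurement, excluded predictor or smoothness is needed. For smooth components, we construct estimates that select the number of components consistently, attain the one-dimensional nonparametric rate for the component distributions, and are root $n$ asymptotically normal for the indices. These rates hold in every fixed dimension and require no smoothness of the proportions beyond continuity.
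\end{abstract}

\section{Introduction}

A mixture of regressions describes a population made of unobserved groups, each with its own relation between a response $Y$ and predictors $X\in\R^p$. Much work has gone into relaxing its parametric assumptions. Huang and Yao (2012) let the proportions vary nonparametrically, and Huang et al.\ (2013) did the same for the means and variances. To accommodate multivariate predictors, Xiang and Yao (2016) let the unknown functions depend on an index $\alpha^TX$, in their mixture of single-index models (MSIM) and their mixture of regressions with single-index proportions (MRSIP). In all these models the components are normal. Normality separates the components, and the index only reduces the dimension. Xiang and Yao (2016) also left the choice of the number of components open.

We show that indices can both reduce the dimension and separate the components. Our model is
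\begin{equation}\label{model}
Y\,|\,X=x\ \sim\ \sum_{j=1}^k\pi_j(x)\,F_j(\,\cdot\,|\,\alpha_j^Tx),
\end{equation}
where $k$, the directions $\alpha_j$, the conditional distributions $F_j$ and the $p$-variate functions $\pi_j$ are all unknown. At a fixed $x$ the right side can be split in infinitely many ways, and every change of $x$ may change the proportions arbitrarily. Nevertheless $k$ and the $\alpha_j$ are identified, and the remaining ambiguity has an exact description and is generically absent (Theorem \ref{thm:iden}, Proposition \ref{prop:generic}). Moreover, $k$ can be selected consistently, and the convergence rates of the normal single-index mixtures remain attainable (Theorems \ref{thm:order}--\ref{thm:index}).

Earlier results on mixtures with nonparametric components rely on other structure. Hall and Zhou (2003) and Allman et al.\ (2009) need several conditionally independent responses. Henry et al.\ (2014) need a predictor that moves the proportions but not the components, and obtain partial identification. Hunter and Young (2012) and Ma et al.\ (2018) treat linear regressions with constant proportions and errors independent of the predictors. Closest in aim is Kitamura and Laage (2018), who allow nonparametric means and, for two components, unrestricted proportions. Their source of identification is that a predictor only shifts each component, whereas in (\ref{model}) the whole shape may change. Component-specific indices are mentioned for normal components by Xiang and Yao (2017). Teng et al.\ (2026) study them with a common link. They avoid the identifiability of the mixture by treating the labels as parameters, and their theory is local. Finally, with constant proportions the mean of (\ref{model}) is a sum of ridge functions, whose identification was studied by Buhmann and Pinkus (1999) and Yuan (2011). Unknown factors $\pi_j(x)$ destroy that additive structure. To our knowledge, (\ref{model}) was not known to be identifiable even for $k=2$.

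Our main tool is a rigidity property. A vector-valued function of one index that lies, at each point, in the span of finitely many functions of other indices must have bounded rank on a set of positive measure (Lemma \ref{lem:key}). The last step of its proof is a continuous version of the rank bounds for design matrices of Barak et al.\ (2011) and Dvir et al.\ (2014). We also use a compactness argument from additive models (Breiman and Friedman, 1985), and our estimating equations are of the sieve type of Ai and Chen (2003).

Section \ref{sec:model} gives the identifiability results, the estimates and their asymptotic properties. Section \ref{sec:ex} checks the assumptions in examples, and Section \ref{sec:disc} discusses what remains open. Technical conditions and proofs are in Section \ref{sec:proofs}.

\section{Distribution-free Mixture of Single-index Models}\label{sec:model}
\subsection{Model Definition and Identifiability}

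Let $p\ge2$ and let $Y$ be real. For identifiability this is no restriction, since any response in a standard Borel space can be coded as a real number. Let $\nu$ be the standard normal law, and put
\[
H=\R\oplus L^2(\nu),\qquad T(y)=(1,\,1\{y\le\cdot\})\in H.
\]
We identify a finite signed measure $\mu$ with $\int T\,d\mu$, that is, with its total mass and its distribution function. This embedding is linear and injective. We call the first coordinate of any element of $H$ its \emph{mass}, and let $H_0$ be the subspace of mass zero. Write $F_j(z)=F_j(\cdot|z)\in H$ and $Z_j=\alpha_j^TX$. Then (\ref{model}) reads
\begin{equation}\label{g}
g(x):=E\{T(Y)|X=x\}=\sum_{j=1}^k\pi_j(x)F_j(\alpha_j^Tx).
\end{equation}

A \emph{representation of order $k$} consists of unit vectors $\alpha_j$, Markov kernels $F_j$, and Borel functions $\pi_j\ge0$ with sum one, such that (\ref{g}) holds almost surely. Labels are arbitrary, and so is the sign change $(\alpha_j,F_j(z))\mapsto(-\alpha_j,F_j(-z))$. All statements below are up to labels and signs.

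Component $j$ is \emph{$R$-rich} if $P\{F_j(Z_j)\in W\}=0$ for every subspace $W\subset H$ of dimension at most $R$. It is \emph{rich} if this holds for all $R$. The proportions are \emph{ridge-free} if, for real Borel functions $u_j$,
\begin{equation}\label{free}
\sum_{j=1}^k\pi_j(X)u_j(Z_j)=0\ \text{ a.s.}\quad\Longrightarrow\quad u_j(Z_j)=0\ \text{ a.s.\ for all }j.
\end{equation}
This is the analogue of the absence of concurvity in additive models (Buja et al., 1989). Let $R(N)=256N^2(N+1)^{4N}$.

\begin{thm}\label{thm:iden}
Suppose that (\ref{model}) holds and that (i) $X$ has a Lebesgue density; (ii) $\pi_j(X)>0$ a.s.\ for all $j$; (iii) no two of the $\alpha_j$ are parallel; (iv) every component is $R(4k)$-rich. Let $(\tilde\pi_j,\tilde\alpha_j,\tilde F_j)$ be any representation of order $\tilde k\le k$ of the same conditional law. Then the following hold.
\begin{enumerate}[(a)]
\item $\tilde k=k$, and $\tilde\alpha_j=\alpha_j$ for all $j$.
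\item There are positive Borel functions $\lambda_j$ on $\R$ such that, with $w_j=\lambda_j\tilde F_j-F_j$,
\begin{equation}\label{gauge}
\tilde\pi_j(X)=\lambda_j(Z_j)\pi_j(X),\qquad \sum_{j=1}^k\pi_j(X)w_j(Z_j)=0\quad\text{a.s.}
\end{equation}
\item If the proportions are ridge-free, then $\tilde\pi_j(X)=\pi_j(X)$ and $\tilde F_j(Z_j)=F_j(Z_j)$ a.s.
\end{enumerate}
\end{thm}

Nothing is assumed about the competing representation except measurability, and the support of $X$ may be arbitrarily small. The $\alpha_j$ need not be linearly independent, so two predictors can identify any number of components.

\medskip\noindent\textbf{Remark 1.} Part (b) describes the identified set exactly. Let signed kernels $w_j$ satisfy the second equation in (\ref{gauge}), with every $F_j+w_j$ a nonzero nonnegative measure, of mass $\lambda_j$ say. Then $\lambda_j\pi_j$ and $(F_j+w_j)/\lambda_j$ form a representation. In particular, suppose that (\ref{free}) fails for bounded $u_j$ and that all $F_j(z)$ dominate one measure $\mu\ge0$, $\mu\ne0$. Then $w_j=\varepsilon u_j\mu$ gives a different representation for small $\varepsilon$. So the condition in (c) cannot be dropped.
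\medskip

Constant proportions are not ridge-free when $k\ge2$. In this classical case a support condition can take the place of (\ref{free}).

\begin{cor}\label{cor:const}
In Theorem \ref{thm:iden}, let the $\pi_j$ be constant and let the density of $X$ be positive on $\R^p$. Suppose that, for each $j$, the only measure $\mu\ge0$ with $F_j(z)\ge\mu$ for almost all $z$ is $\mu=0$. Then the conclusion of (c) holds.
\end{cor}

\subsection{Estimation Procedure and Asymptotic Properties}

We use the observations with $X$ in a closed ball on which the design density is positive. After shifting and rescaling, this is the unit ball $\Ball$. Fix $0<r<1$. We estimate $F_j(z)$ for $z\in I=[-r,r]$.

Let $\mathcal C=\{(1,u)\in H: u\text{ nondecreasing},\ 0\le u\le1\}$. This set is convex, and it is compact by Helly's theorem. For an integer $s\ge2$ and a constant $L$, let $\mathcal F$ be the set of $f:I\to\mathcal C$ whose derivative of order $s-1$ exists in $H$ and is $L$-Lipschitz. A \emph{candidate of order $l$} is $\theta=(\gamma_j,f_j)_{j\le l}$ with $\|\gamma_j\|=1$ and $f_j\in\mathcal F$. Its domain is
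\[
\Omega_\theta=\{x\in\Ball:\gamma_j^Tx\in I\text{ for all }j\}.
\]
The true value is $\theta_0=(\alpha_j,F_j)_{j\le k}$, and we abbreviate the subscript $\theta_0$ to $0$.

We eliminate the proportions by an exterior product. Recall that $u_0\wedge\cdots\wedge u_k$ is multilinear and alternating, vanishes exactly when the $u_i$ are linearly dependent, and lies in a Hilbert space with inner product
\[
\langle u_0\wedge\cdots\wedge u_k,\ v_0\wedge\cdots\wedge v_k\rangle=\det(\langle u_i,v_j\rangle)_{i,j}.
\]
For $u\in H$ and $x\in\Omega_\theta$, let
\[
\rho_\theta(x,u)=u\wedge f_1\wedge\cdots\wedge f_k,
\]
where $f_j$ stands for $f_j(\gamma_j^Tx)$. By (\ref{g}), $E\{\rho_0(X,T(Y))|X\}=0$, whatever the proportions are.

We linearize this equation in $\theta$. An increment is an element $\Delta=(a_j,h_j)_{j\le k}$ of the Hilbert space $\TT=\{\R^p\oplus L^2(I;H_0)\}^k$. Put
\begin{align*}
\Delta_j(x)&=h_j(\gamma_j^Tx)+(a_j^Tx)f_j'(\gamma_j^Tx),\\
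D_\theta(x,u)\Delta&=-\sum_{j=1}^k u\wedge f_1\wedge\cdots\wedge f_{j-1}\wedge\Delta_j(x)\wedge f_{j+1}\wedge\cdots\wedge f_k .
\end{align*}
We set $\rho_\theta$, $\Delta_j$ and $D_\theta$ to zero for $x\notin\Omega_\theta$. Let $\TT_\theta$ be the subspace of $\TT$ on which $a_j\perp\gamma_j$ for all $j$. Let $\TT_{\theta,K}\subset\TT_\theta$ be the subspace on which every $h_j$ is a polynomial of degree less than $s$ on each of $K$ equal subintervals of $I$.

\subsubsection{Computing Algorithm}

Let $M$ be the least integer with $(3/2)^M\ge p+2$. Split the sample into $M+2$ parts of size $n_0=\lfloor n/(M+2)\rfloor$. We write $P_n$ for the average over the part in use.

\medskip\noindent\textbf{Step 1: Select the order and an initial value.}\\
Let $b_n=n^{-1/(p+2)}$ and $\tau_n=b_n\log n$. Partition $\Ball$ into the Voronoi cells of a maximal $b_n$-separated subset. Using the first part of the sample, let $\hat g(x)$ be the average of $T(Y_i)$ over the cell containing $x$, or $T(0)$ if that cell has no observation. Let $\hat k$ be the least order of a candidate $\theta$ such that
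\begin{equation}\label{feasible}
\sup_{x\in\Omega_\theta}\dist\big(\hat g(x),\ \conv\{f_j(\gamma_j^Tx)\}_j\big)\le\tau_n .
\end{equation}
It is finite because $\mathcal C$ is compact. Start from a measurably chosen such candidate, and use $\hat k$ for $k$ below.

\medskip\noindent\textbf{Step 2: Newton update.}\\
Given $\theta$ and an unused part of the sample, find $\hat\Delta=(\hat a_j,\hat h_j)_j\in\TT_{\theta,K}$ solving the linear equations
\begin{equation}\label{newton}
P_n\big\langle\rho_\theta(X,T(Y))-D_\theta(X,T(Y))\hat\Delta,\ D_\theta(X,\hat g(X))\Delta\big\rangle=0\quad\text{for all }\Delta\in\TT_{\theta,K}.
\end{equation}
Take $\hat\Delta=0$ if there is no unique solution. Replace $\gamma_j$ by $(\gamma_j+\hat a_j)/\|\gamma_j+\hat a_j\|$, and $f_j$ by the $L^2$ projection of $f_j+\hat h_j$ on the closed convex set $\mathcal F$.

\medskip\noindent\textbf{Step 3: Estimate the component distributions.}\\
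Perform Step 2 a total of $M$ times with $K=\lceil n^{1/(2s+1)}\rceil$. The resulting functions are $\hat F_j$.

\medskip\noindent\textbf{Step 4: Estimate the indices.}\\
Perform Step 2 once more with $K=\lceil n^{3/10}\rceil$. The resulting directions are $\hat\alpha_j$.

\subsubsection{Asymptotic Properties}

Conditions (C1)--(C6) are listed in Section \ref{sec:proofs}. The distribution of $(X,Y)$ is fixed and $n\to\infty$. The first result does not require ridge-free proportions.

\begin{thm}\label{thm:order}
Under (C1)--(C3), $P(\hat k=k)\to1$, and the directions found in Step 1 converge in probability to $\alpha_1,\dots,\alpha_k$.
\end{thm}

\begin{thm}\label{thm:nonp}
Under (C1)--(C6), the estimated conditional distribution functions satisfy
\[
\sum_{j=1}^k\int_I\int\{\hat F_j(y|z)-F_j(y|z)\}^2\,d\nu(y)\,dz=O_p\big(n^{-2s/(2s+1)}\big).
\]
\end{thm}

\noindent\textbf{Remark 2.} This is the optimal rate of univariate regression (Stone, 1982), the problem that would remain if the labels and the $Z_j$ were observed. The slow $p$-variate estimate $\hat g$ enters (\ref{newton}) only as an instrument, so its error does not limit the rate. The components are allowed to cross.
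\medskip

Let $A_0\Delta(x)=D_0(x,g(x))\Delta$. For $v=(v_j)_j\in\R^{kp}$, let $\Delta^v\in\TT_0$ solve
\begin{equation}\label{riesz}
E\langle A_0\Delta(X),A_0\Delta^v(X)\rangle=\sum_jv_j^Ta_j\quad\text{for all }\Delta=(a_j,h_j)_j\in\TT_0 .
\end{equation}
Lemma \ref{lem:stab} shows that there is exactly one solution. Stack the directions into $\alpha,\hat\alpha\in\R^{kp}$.

\begin{thm}\label{thm:index}
Under (C1)--(C6),
\[
\sqrt{n_0}\,(\hat\alpha-\alpha)\overset{D}{\to}N(0,\Sigma),\qquad v^T\Sigma v=E\big\langle\rho_0(X,T(Y)),A_0\Delta^v(X)\big\rangle^2 .
\]
\end{thm}

\section{Examples}\label{sec:ex}

\noindent\textbf{Example 1: Arbitrary errors.} In group $j$, let $Y=m_j(Z_j)+\epsilon_j$, where $\epsilon_j$ has any law not depending on $X$. Distinct translates of a probability law are linearly independent, since its characteristic function is nonzero near the origin. A space of dimension $R$ thus contains at most $R$ translates, and the component is rich whenever $m_j(Z_j)$ has no atom. This covers MRSIP with nonzero, pairwise nonparallel slopes, without normal errors and without single-index proportions. The minorant condition of Corollary \ref{cor:const} holds if $m_j$ is continuous and unbounded.

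Suppose further that $m_j$ is $C^s$ with $m_j'\ne0$ almost everywhere, and that the error density has $s$ bounded derivatives. Then (C2) holds for large $L$. So does (C4), because the functions $e^{itm}$ and $te^{itm}$, $m\in\R$, are linearly independent on every interval.

\medskip\noindent\textbf{Example 2: Other responses.} The same counting shows that a component is rich if $F_j(Z_j)$ equals no fixed law with positive probability and takes values in a linearly independent family. The family need not be known. Examples are the normal laws with varying mean and variance, and the Poisson laws. Binomial components with at least $R(4k)$ trials and an atomless success probability satisfy (iv) as well. If all components belong to one linearly independent family, (C5) only asks that $2k-1$ laws be distinct.

\medskip\noindent\textbf{Example 3: The role of (iii) and (iv).} If $Y$ takes only $k$ values, every conditional law is a mixture of $k$ point masses, with any indices. Thus some richness is necessary. If two components share an index and the ratio of their proportions depends only on that index, they merge into one component. In particular, the common-index MSIM is a single component in the sense of (\ref{model}), and splitting it requires an assumption such as normality.

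\medskip\noindent\textbf{Example 4: Ridge-free proportions.} For $k=2$, (\ref{free}) holds unless $\log(\pi_1/\pi_2)$ is additive in $(Z_1,Z_2)$ on a set of positive probability. Next let the proportions be functions $\pi_j(\beta^Tx)$ of one index, as in MRSIP, with $\beta\notin\spn\{\alpha_1,\dots,\alpha_k\}$. Given $Z_1,\dots,Z_k$, the variable $\beta^TX$ has a density. So (\ref{free}) holds if the $\pi_j$ are real analytic and linearly independent. For general $k$ and $p$, the condition is generic.

\begin{prop}\label{prop:generic}
Assume (C1) and (iii). Among positive continuous proportions on $\Ball$, those satisfying (C6) form an open dense set in the uniform norm.
\end{prop}

\section{Discussion}\label{sec:disc}

We have shown that distinct indices identify a mixture of regressions without a distributional model, and that the usual single-index rates survive. Several questions remain. The threshold $R(4k)$ is immaterial for rich components but very large for categorical responses, and we do not know its true order. Step 1 is a nonconvex search, for which we claim no efficient algorithm. Our rates are for a fixed distribution with known $s$ and $L$, and $\Sigma$ is not claimed to be the efficiency bound. Finally, when the proportions are not ridge-free, we prove consistency of $\hat k$ and of the initial directions, but no rate.

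\section{Proofs}\label{sec:proofs}

\noindent\textbf{Technical Conditions:}
\begin{enumerate}[({C}1)]
\item The pairs $(X_i,Y_i)$ are i.i.d.\ from (\ref{model}). $X$ has a density that is continuous and positive on $\Ball$.
\item Each $F_j:[-1,1]\to H$ has an $L$-Lipschitz derivative of order $s-1$, where $s\ge2$.
\item The $\pi_j$ are continuous and positive on $\Ball$, no two $\alpha_j$ are parallel, and all components are rich.
\item For each $j$ and each finite-dimensional $W\subset H$, the vectors $F_j(z)$ and $F_j'(z)$ are linearly independent modulo $W$ for almost all $z\in I$.
\item For each $j$ and $z\in I$, there are $x,x'\in\Omega_0$ with $\alpha_j^Tx=\alpha_j^Tx'=z$ such that the $2k-1$ laws $F_j(z)$, $F_i(\alpha_i^Tx)$, $F_i(\alpha_i^Tx')$, $i\ne j$, are linearly independent.
\item The proportions are ridge-free when $X$ is conditioned to lie in $\Omega_0$.
\end{enumerate}

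Theorem \ref{thm:iden} and Corollary \ref{cor:const} use none of these conditions. Below, $|S|$ is the Lebesgue measure of $S$, and $c,C$ are positive constants that may change from line to line.

\begin{lem}\label{lem:key}
Let $\alpha,\gamma_1,\dots,\gamma_N$ be unit vectors, with no $\gamma_i$ parallel to $\alpha$. Let $F:\R\to H$ be Borel and let $G_i:\R\to H$ be arbitrary. Suppose that
\[
F(\alpha^Tx)\in\spn\{G_1(\gamma_1^Tx),\dots,G_N(\gamma_N^Tx)\}
\]
for all $x$ in a Borel set $S$ with $|S|>0$. Then $|\{x\in S:F(\alpha^Tx)\in W\}|>0$ for some subspace $W$ of dimension at most $R(N)$.
\end{lem}

The $\gamma_i$ may repeat, and we may enlarge $N$ by adding zero functions.

\begin{proof}
By shrinking $S$, assume that $S$ is bounded and that $F(\alpha^Tx)$ is bounded on $S$. After removing a null set, every hyperplane $\alpha^Tx=z$ that meets $S$ does so in positive $(p-1)$-dimensional measure.

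\emph{Step 1: Eliminating the $G_i$.} Choose $v_i\in\R^p$ with $\gamma_i^Tv_i=0$ and $\alpha^Tv_i=1$. Let $m=N+1$ and $J=m^N$. For $t=(t_{il})\in\R^{N\times m}$ and $a\in\{1,\dots,m\}^N$, put
\[
v_a(t)=\sum_{i=1}^Nt_{ia_i}v_i,\qquad \ell_a(t)=\alpha^Tv_a(t)=\sum_{i=1}^Nt_{ia_i}.
\]
Translation is continuous in $L^1$, so $\bigcap_a(S-v_a(t))$ has positive measure for all small $t$. By Fubini's theorem, there is $x_0$ such that
\[
E_0=\{t:x_0+v_a(t)\in S\text{ for all }a\}
\]
has positive measure. For fixed $t\in E_0$, the number $\gamma_i^T(x_0+v_a(t))$ does not depend on $a_i$, so it takes at most $m^{N-1}$ values. Hence the $J$ vectors $F(\alpha^Tx_0+\ell_a(t))$ lie in a space of dimension at most $Nm^{N-1}<J$, and they are linearly dependent.

Shrink $E_0$, keeping positive measure, so that one set $\mathcal J$ of multi-indices gives a minimal dependent subfamily for all $t\in E_0$. Fix one coefficient of this dependence to be $1$. The others are then nonzero, and they are Borel in $t$ by Cramer's rule for the Gram matrix. Shrinking again, we may write the coefficients as $c_a\omega_a(t)$, with constants $c_a\ne0$ and $1\le\omega_a\le2$.

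By the Lebesgue density theorem, $E_0$ fills at least half of some cube. Restrict to this cube, and translate and dilate it to $[0,1]^{N\times m}$. We obtain
\begin{equation}\label{scalar}
\sum_{a\in\mathcal J}\omega_a(t)\,U_a(\ell_a(t))=0\quad(t\in E_0),\qquad |E_0|\ge1/2,
\end{equation}
where $U_a(z)=c_aF(z_a+\varepsilon z)$ for some numbers $z_a$ and $\varepsilon>0$.

\emph{Step 2: Removing thin sections.} Measure a section $\{\ell_a=z\}$ by the Lebesgue measure of the coordinates other than $t_{1a_1}$. Let $\delta=1/(4JN)$. Obtain $E_{q+1}$ from $E_q$ by deleting all sections $E_q\cap\{\ell_a=z\}$, $a\in\mathcal J$, of measure less than $\delta$. Let $E=\bigcap_qE_q$. A deleted section stays empty, so each pair $(a,z)$ contributes to the loss at most once. Since $0\le\ell_a\le N$, the total loss is at most $JN\delta=1/4$. Thus $|E|\ge1/4$. By continuity of measure from above, every nonempty section of $E$ has measure at least $\delta$. In particular, $I_a=\ell_a(E)$ is a Borel set of positive measure.

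\emph{Step 3: Bounding the dimension.} Define
\[
\Phi:\bigoplus_{a\in\mathcal J}L^2(I_a)\to L^2(E),\qquad (\Phi u)(t)=\sum_{a\in\mathcal J}\omega_a(t)u_a(\ell_a(t)).
\]
Under the uniform law on the cube, $\ell_a$ has density at most $1$, so $\Phi$ is bounded. If $a\ne b$, each of $\ell_a,\ell_b$ contains a coordinate absent from the other. Their joint density $p_{ab}$ is therefore at most $1$.

Write $\Phi^*\Phi=\Lambda+\Xi$ for the diagonal and off-diagonal parts. By Step 2, $\Lambda$ is multiplication by functions that are at least $\delta$. The $(a,b)$ block of $\Xi$ has an integral kernel bounded by $4p_{ab}$, so the squared Hilbert--Schmidt norm of $\Xi$ is at most $16J^2$. If $u^1,\dots,u^d$ are orthonormal in $\ker\Phi$, then $\langle\Xi u^i,u^i\rangle\le-\delta$ for each $i$, whence $d\delta^2\le16J^2$. Consequently
\[
\dim\ker\Phi\le256N^2J^4=R(N).
\]

By (\ref{scalar}), $\psi\mapsto(\langle U_a(\cdot),\psi\rangle)_{a\in\mathcal J}$ is a bounded linear map from $H$ into $\ker\Phi$. Its null space is $W^\perp$ for some $W$ with $\dim W\le R(N)$. Using a countable dense subset of $W^\perp$, we get $F(z_a+\varepsilon z)\in W$ for almost all $z\in I_a$. The numbers $z_a+\varepsilon z$, $z\in I_a$, belong to $\alpha^TS$. The initial reduction of $S$ now gives the claim.
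\end{proof}

\begin{lem}\label{lem:ratio}
Let $\alpha,\gamma_1,\dots,\gamma_N$ be as in Lemma \ref{lem:key}. Let $S\subset\R^p$, $b:S\to\R$ and $F:\R\to H$ be Borel, and let $U,G_i:\R\to H$ be arbitrary. Suppose that
\[
U(\alpha^Tx)+b(x)F(\alpha^Tx)\in\spn\{G_i(\gamma_i^Tx):i\le N\}\quad(x\in S),
\]
and that $|\{x\in S:F(\alpha^Tx)\in W\}|=0$ whenever $\dim W\le R(2N)$. Then $b$ agrees almost everywhere on $S$ with a Borel function of $\alpha^Tx$.
\end{lem}

\begin{proof}
For $y\perp\alpha$, let $S_y=\{x\in S:x+y\in S,\ b(x+y)\ne b(x)\}$. Subtract the relations at $x$ and $x+y$. On $S_y$ this puts $F(\alpha^Tx)$ in the span of the $2N$ vectors $G_i(\gamma_i^Tx)$ and $G_i(\gamma_i^Tx+\gamma_i^Ty)$. Lemma \ref{lem:key} gives $|S_y|=0$ for every $y$. By Fubini's theorem, $b$ is almost everywhere constant on $S\cap\{\alpha^Tx=z\}$ for almost all $z$. Averaging $\arctan b$ over this section against a Gaussian weight shows that the constant is Borel in $z$.
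\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:iden}.}\\
We use only that the $\tilde F_l$ are Borel maps into $H$ with mass one. Let $S$ be a Borel set of probability one on which the design density and all $\pi_j$ are positive, and on which
\begin{equation}\label{two}
\sum_{j\le k}\pi_j(x)F_j(\alpha_j^Tx)=\sum_{l\le\tilde k}\tilde\pi_l(x)\tilde F_l(\tilde\alpha_l^Tx).
\end{equation}
A subset of $S$ has probability zero exactly when it is Lebesgue null.

Fix $j$. Let $S_j$ be the set of $x\in S$ such that $\tilde\pi_l(x)=0$ for every $l$ with $\tilde\alpha_l=\pm\alpha_j$. If there is no such $l$, then $S_j=S$. On $S_j$, (\ref{two}) puts $F_j(\alpha_j^Tx)$ in the span of at most $2k-1$ functions of indices not parallel to $\alpha_j$. Lemma \ref{lem:key} and (iv) give $|S_j|=0$. So each $\alpha_j$ occurs among the $\pm\tilde\alpha_l$. With (iii) and $\tilde k\le k$, this proves (a). It also shows that $\tilde\pi_j>0$ almost everywhere on $S$.

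Dividing (\ref{two}) by $\tilde\pi_j(x)$, we find
\[
\tilde F_j(\alpha_j^Tx)-\frac{\pi_j(x)}{\tilde\pi_j(x)}F_j(\alpha_j^Tx)\in\spn\{F_i(\alpha_i^Tx),\tilde F_i(\alpha_i^Tx):i\ne j\}.
\]
Lemma \ref{lem:ratio} with $N=2k$ gives $\tilde\pi_j(x)/\pi_j(x)=\lambda_j(\alpha_j^Tx)$. Substitution in (\ref{two}) proves (b).

For (c), apply (\ref{free}) to $u_j=\langle w_j,\psi\rangle$, with $\psi$ in a countable dense subset of $H$. This gives $\lambda_j(Z_j)\tilde F_j(Z_j)=F_j(Z_j)$ a.s. Comparing masses gives $\lambda_j(Z_j)=1$.\qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor:const}.}\\
In (\ref{gauge}) we have $\lambda_j\le1/\pi_j$, so $w_j$ is essentially bounded. For $\psi\in H$, the Fourier transform of $x\mapsto\pi_j\langle w_j(\alpha_j^Tx),\psi\rangle$ is a tempered distribution supported on the line $\R\alpha_j$. These distributions sum to zero, and the lines meet only at the origin. Each distribution is therefore supported at the origin. So each function is a bounded polynomial, hence a constant.

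Thus $w_j(z)$ equals a fixed signed measure $w_j$ for almost all $z$. Since $F_j(z)+w_j\ge0$, the negative part of $w_j$ is dominated by almost all $F_j(z)$, and so it vanishes. Now $\sum_j\pi_jw_j=0$ forces $w_j=0$, and comparing masses gives $\lambda_j=1$.\qed

\medskip
We turn to estimation. By the interpolation inequalities on an interval, the derivatives up to order $s$ are uniformly bounded on $\mathcal F$, and the difference $h$ of two members of $\mathcal F$ satisfies
\begin{equation}\label{interp}
\|h\|_\infty+\|h'\|_2\le C\|h\|_2^{1/2},\qquad \|h'\|_\infty\le C\|h\|_\infty^{1/2}.
\end{equation}
By the Arzel\`a--Ascoli theorem, $\mathcal F$ is compact in the uniform norm. For a candidate of order $k$, define
\[
e(\theta)^2=\sum_j\|\gamma_j-\alpha_j\|^2+\sum_j\int_I\|f_j-F_j\|^2dz,
\]
with labels and signs chosen to minimize it.

\medskip\noindent\textbf{Proof of Theorem \ref{thm:order}.}\\
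There are $O(b_n^{-p})$ cells, each of diameter at most $2b_n$ and probability at least $cb_n^p$. With probability tending to one, each contains at least $cnb_n^p=cb_n^{-2}$ observations. Let $\bar\pi_j(x)$ be the average of $\pi_j(X_i)$ over the cell of $x$. Given the $X_i$, the vectors $T(Y_i)-g(X_i)$ are independent, centered and bounded. Apply the bounded differences inequality to the norm of each cell average, and use that the $F_j$ are Lipschitz. With probability tending to one,
\begin{equation}\label{pilot}
\sup_{x\in\Ball}\Big\|\hat g(x)-\sum_j\bar\pi_j(x)F_j(\alpha_j^Tx)\Big\|\le Cb_n\sqrt{\log n}\le\tau_n .
\end{equation}
On this event $\theta_0$ satisfies (\ref{feasible}), so $\hat k\le k$. By uniform continuity, $\|\bar\pi_j-\pi_j\|_\infty$ and $\|\hat g-g\|_\infty$ tend to zero in probability.

Consider any deterministic sequence of candidates of a fixed order $l\le k$ for which the left side of (\ref{feasible}), with $g$ in place of $\hat g$, tends to zero. By compactness it has limit points. Let $\theta$ be one of them. Then $g(x)\in\conv\{f_j(\gamma_j^Tx)\}_j$ in the interior of $\Omega_\theta$, and $\Omega_\theta\supset r\Ball$. The convex weights of least Euclidean norm are Borel in $x$. So the proof of Theorem \ref{thm:iden} applies to $X$ conditioned on $\Omega_\theta$. It gives $l=k$ and $\gamma_j=\alpha_j$. Since the sequence was arbitrary, the theorem follows.

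In particular $\Omega_\theta=\Omega_0$. If (C6) holds, part (c) and continuity also give $f_j=F_j$ on $I$. The initial value $\theta^{(0)}$ of Step 1 then satisfies
\begin{equation}\label{consistent}
e(\theta^{(0)})=o_p(1).
\end{equation}\qed

\medskip
Let $g_\theta(x)=\sum_j\pi_j(x)f_j(\gamma_j^Tx)$, with the true proportions. Since the exterior product is alternating,
\begin{equation}\label{A}
A_\theta\Delta(x):=D_\theta(x,g_\theta(x))\Delta=\rho_\theta\Big(x,\sum_j\pi_j(x)\Delta_j(x)\Big).
\end{equation}
For functions of $x$, let $\|\cdot\|_2$ be the $L^2$ norm under the law of $X$. Uniformly in $\theta$,
\begin{equation}\label{bounded}
\|\Delta_j\|_2\le C\|\Delta\|,\qquad \|D_\theta(x,u)\Delta\|\le C\|u\|\sum_j\|\Delta_j(x)\| .
\end{equation}
We also use the following geometric fact. Since $r<1$ and $|\alpha_i^T\alpha_j|<1$ for $i\ne j$, each section
\[
\Omega_{j,z}=\{x\in\Omega_0:\alpha_j^Tx=z\},\qquad z\in I,
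\]
is convex and contains a $(p-1)$-dimensional disc of fixed radius about $z\alpha_j$.

\begin{lem}\label{lem:stab}
Assume (C1)--(C6). As $e(\theta)\to0$, we have $A_\theta\Delta\to A_0\Delta$ for each $\Delta\in\TT$, and $A_\theta^*A_\theta\to A_0^*A_0$ in operator norm. There is $c>0$ such that, for all sufficiently small $e(\theta)$,
\[
\|A_\theta\Delta\|_2\ge c\|\Delta\|\quad(\Delta\in\TT_\theta).
\]
\end{lem}

\begin{proof}
\emph{Step 1: $A_0$ is injective on $\TT_0$.} Write $z_j=\alpha_j^Tx$, and let $\Gamma(x)$ be the Gram determinant of $F_1(z_1),\dots,F_k(z_k)$. By Lemma \ref{lem:key} and richness, $\Gamma>0$ almost everywhere on $\Omega_0$. If $A_0\Delta=0$, then by (\ref{A}) there are Borel functions $b_j$ such that, almost everywhere on $\Omega_0$,
\begin{equation}\label{null}
\sum_j\pi_j(x)V_j(x)=0,\qquad V_j(x)=h_j(z_j)+(a_j^Tx)F_j'(z_j)-b_j(x)F_j(z_j).
\end{equation}
So $V_j(x)$ lies in the span of $h_i(z_i),F_i'(z_i),F_i(z_i)$, $i\ne j$.

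Suppose that $a_j\ne0$. For small $\varepsilon>0$, (\ref{null}) holds at both $x$ and $x+\varepsilon a_j$ for a set of $x$ of positive measure. Since $a_j\perp\alpha_j$,
\[
V_j(x+\varepsilon a_j)-V_j(x)=\varepsilon\|a_j\|^2\{F_j'(z_j)+b(x)F_j(z_j)\}
\]
for a Borel function $b$. This vector lies in the span of $6(k-1)$ functions of the other indices. By Lemma \ref{lem:ratio}, $b$ is a function of $z_j$. By Lemma \ref{lem:key}, $F_j'+bF_j$ then lies in a finite-dimensional space on a set of positive measure. This contradicts (C4).

Hence all $a_j=0$. Lemma \ref{lem:ratio} now shows that $b_j$ is a function of $z_j$. Applying (C6) to each coordinate of (\ref{null}) gives $h_j=b_jF_j$ almost everywhere on $I$. Since $h_j$ has mass zero and $F_j$ has mass one, $b_j=0$ and $h_j=0$.

\emph{Step 2: Two auxiliary bounds.} Let $\Pi(x)$ be the orthogonal projection on $\spn\{F_j(z_j)\}_j$. Then
\[
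\|\rho_0(x,u)\|^2=\langle Q(x)u,u\rangle,\qquad Q=\Gamma\,\Id-\Gamma\Pi .
\]
By Cramer's rule, $\Gamma\Pi$ is a combination of the rank-one operators $F_i(z_i)\otimes F_l(z_l)$ with continuous coefficients. Let $\kappa_j(z)$ and $\mathcal I_j(z)$ be the integrals of $\pi_j^2\Gamma$ and $\pi_j^2Q$ over $\Omega_{j,z}$, weighted by the design density. Both are continuous in $z$, and $\kappa_j>0$ by (C5).

First consider real functions $u_j\in L^2(I)$. We claim that
\begin{equation}\label{scalarcoer}
E\Big[1_{\Omega_0}(X)\Gamma(X)\Big\{\sum_j\pi_j(X)u_j(Z_j)\Big\}^2\Big]\ge c\sum_j\int_Iu_j^2 .
\end{equation}
The diagonal part of this form is multiplication by $\kappa_j\ge c$. The off-diagonal part has bounded kernels on $I^2$, since the $\alpha_j$ are nonparallel, so it is compact. The form has no null vector, by (C6) and $\Gamma>0$ a.e. The Fredholm alternative gives (\ref{scalarcoer}). Summing over coordinates extends it to $H$-valued $u_j$, with the same $c$.

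Second, we claim that
\begin{equation}\label{info}
\langle\mathcal I_j(z)u,u\rangle\ge c\|u\|^2\quad(u\in H_0,\ z\in I).
\end{equation}
If the left side vanishes, then $\rho_0(x,u)=0$ on all of $\Omega_{j,z}$, by continuity. Using the two points in (C5), we see that $u$ is a multiple of $F_j(z)$. Its mass is zero, so $u=0$. As $\mathcal I_j(z)-\kappa_j(z)\Id$ is compact, (\ref{info}) holds for each $z$. Continuity makes $c$ uniform on $I$.

\emph{Step 3: The lower bound at $\theta_0$.} If it fails, there are unit vectors $\Delta^n=(a^n,h^n)\in\TT_0$ with $A_0\Delta^n\to0$. By Step 1 they converge weakly to zero. So $a^n\to0$, $\|h^n\|\to1$, and $q(h^n)\to0$, where $q(h)=\|A_0(0,h)\|_2^2$.

Fix $\eta>0$. The operators $\Gamma\Pi(x)$, $x\in\Omega_0$, form a norm-compact set of compact operators. So there is a finite-rank orthogonal projection $P$ on $H_0$ with $\|\Gamma\Pi(x)(\Id-P)u\|\le\eta\|u\|$ for all $u\in H_0$ and $x\in\Omega_0$. Then
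\[
\langle Qu,u\rangle\ge\langle QPu,Pu\rangle+\Gamma\|(\Id-P)u\|^2-3\eta\|u\|^2 .
\]
Take $u=\sum_j\pi_j(x)h_j^n(z_j)$ and integrate. By (\ref{scalarcoer}),
\[
q(h^n)\ge q(Ph^n)+c\|(\Id-P)h^n\|^2-C\eta .
\]
On functions with values in the range of $P$, the off-diagonal part of $q$ is compact. It therefore tends to zero along $Ph^n$, and (\ref{info}) gives $q(Ph^n)\ge c\|Ph^n\|^2-o(1)$. The constants do not depend on $P$. Hence $\liminf q(h^n)\ge c-C\eta$, which is a contradiction for small $\eta$.

\emph{Step 4: Continuity in $\theta$.} By (\ref{interp}), $e(\theta)\to0$ implies that $f_j\to F_j$ and $f_j'\to F_j'$ uniformly. Dominated convergence gives $A_\theta\Delta\to A_0\Delta$ when the $h_j$ are continuous, and (\ref{bounded}) extends this to all $\Delta$.

The $(h_j,h_j)$ block of $A_\theta^*A_\theta$ is multiplication by an integral over $\Omega_\theta\cap\{\gamma_j^Tx=z\}$. The integrand is continuous in operator norm. The constraints $\|x\|\le1$ and $|\gamma_i^Tx|\le r$, $i\ne j$, are active only on null subsets of this hyperplane. So the integral is jointly continuous in $(\theta,z)$, and it converges uniformly in $z$. Every other block is a matrix or has an integral kernel on $I$ or $I^2$. These matrices converge. The kernels are uniformly bounded and, since $|\partial\Omega_0|=0$, converge in norm almost everywhere, hence in $L^2$. This proves convergence in operator norm. Finally, each $\Delta\in\TT_\theta$ is within $Ce(\theta)\|\Delta\|$ of $\TT_0$, so the bound of Step 3 extends to $\theta$ near $\theta_0$.
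\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:nonp}.}\\
We work on the event $\hat k=k$. For $\theta$ with small $e=e(\theta)$, define $\Delta^*\in\TT_\theta$ by
\[
a_j^*=\alpha_j-(\alpha_j^T\gamma_j)\gamma_j,\qquad h_j^*=F_j-f_j .
\]
Then $\alpha_j-\gamma_j=a_j^*+O(e^2)$ and $ce\le\|\Delta^*\|\le e$. Let $\delta_j(x)=F_j(\alpha_j^Tx)-f_j(\gamma_j^Tx)$ on $\Omega_\theta$, and zero elsewhere. Taylor's formula gives, on $\Omega_\theta$,
\[
\delta_j(x)=\Delta_j^*(x)+(a_j^{*T}x)\,(h_j^*)'(\gamma_j^Tx)+O(e^2).
\]
By (\ref{interp}),
\begin{equation}\label{taylor}
\|\delta_j\|_\infty\le Ce^{1/2},\qquad \|\delta_j-\Delta_j^*\|_2\le Ce^{3/2}.
\end{equation}

\emph{The initial value.} Let $\theta=\theta^{(0)}$. Since $\rho_\theta(x,\cdot)$ vanishes on the span of the $f_j(\gamma_j^Tx)$, (\ref{feasible}) and (\ref{pilot}) imply
\[
\Big\|\rho_\theta\Big(x,\sum_j\bar\pi_j(x)\delta_j(x)\Big)\Big\|\le C\tau_n .
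\]
By (\ref{A}) and (\ref{taylor}), this function differs from $A_\theta\Delta^*$ in $L^2$ by at most $Ce\max_j\|\bar\pi_j-\pi_j\|_\infty+Ce^{3/2}$. This is $o_p(1)e$ by (\ref{consistent}). Lemma \ref{lem:stab} then gives
\begin{equation}\label{start}
e(\theta^{(0)})=O_p(\tau_n).
\end{equation}

\emph{One Newton update.} Suppose that $e=o_p(1)$, $K\to\infty$ and $K^2/n\to0$. Condition on the earlier parts of the sample, so that $\theta$ and $\hat g$ are fixed. Expectations below are conditional. Define operators $B_n$ and $B=EB_n$ on $\TT_{\theta,K}$ by
\[
\langle B_n\Delta,\Delta'\rangle=P_n\langle D_\theta(X,T(Y))\Delta,\ D_\theta(X,\hat g(X))\Delta'\rangle .
\]
Since $D_\theta(x,u)$ is linear in $u$, taking the expectation replaces $T(Y)$ by $g(X)$. Both $g$ and $\hat g$ are uniformly within $o_p(1)$ of $g_\theta$ on $\Omega_\theta$. Hence, uniformly in $\Delta$ and $\Delta'$,
\begin{equation}\label{B}
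\langle B\Delta,\Delta'\rangle=\langle A_\theta^*A_\theta\Delta,\Delta'\rangle+o_p(1)\|\Delta\|\|\Delta'\| .
\end{equation}
By Lemma \ref{lem:stab}, with probability tending to one $B$ is coercive and $\|B^{-1}\|\le C$.

Let $\varphi_1,\dots,\varphi_{sK}$ be the orthonormal piecewise Legendre basis on $I$. It satisfies $\sum_l\varphi_l^2\le CK$. Expanding each $h_j$ in this basis turns $B_n$ into a block matrix. Consider the contribution of one observation to a block between two copies of $H_0$. Expanding the determinant that defines the inner product shows that it has the form
\[
\varphi_l(\gamma_i^TX)\,\varphi_{l'}(\gamma_j^TX)\,(\beta\,\Id+V),
\]
where $\beta$ is a bounded scalar and $V$ is a sum of a bounded number of bounded rank-one operators. The blocks involving some $a_j$ have Hilbert--Schmidt norm at most $C|\varphi_l|$ or $C$. Compute the variances of the scalar and Hilbert--Schmidt parts separately. The squared norm of a block matrix is at most the sum of the squared norms of its blocks, so
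\begin{equation}\label{Bn}
E\|B_n-B\|^2\le CK^2/n .
\end{equation}
Thus $B_n$ is invertible with probability tending to one, and $\|B_n^{-1}-B^{-1}\|=O_p(K/\sqrt n)$.

Let $\Delta^K$ be the orthogonal projection of $\Delta^*$ on $\TT_{\theta,K}$. Then $\|\Delta^K-\Delta^*\|\le CK^{-s}$. This projection is also bounded in the uniform norm, so $\|\Delta_j^K\|_\infty\le Ce^{1/2}$. Put
\[
\zeta(X,Y)=\rho_\theta(X,T(Y))-D_\theta(X,T(Y))\Delta^K,
\]
and define $\xi_n\in\TT_{\theta,K}$ by $\langle\xi_n,\Delta\rangle=P_n\langle\zeta,D_\theta(X,\hat g(X))\Delta\rangle$. Equation (\ref{newton}) becomes $B_n(\hat\Delta-\Delta^K)=\xi_n$. We have
\[
E(\zeta|X=x)=\rho_\theta\Big(x,\sum_j\pi_j\delta_j\Big)-A_\theta\Delta^K(x)-D_\theta\Big(x,\sum_j\pi_j\delta_j\Big)\Delta^K .
\]
By (\ref{A}), (\ref{bounded}) and (\ref{taylor}), its $L^2$ norm is at most $C(e^{3/2}+K^{-s})$. The same bound follows for $\|E\xi_n\|$. Since $\zeta$ is bounded, $E\|\xi_n-E\xi_n\|^2\le CK/n$. Together with (\ref{Bn}), this gives
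\begin{equation}\label{expand}
\hat\Delta-\Delta^*=B^{-1}(\xi_n-E\xi_n)+O_p\big(e^{3/2}+K^{-s}+K^{3/2}/n\big).
\end{equation}

Let $\theta^+=(\gamma_j^+,f_j^+)_j$ be the update. Projection on $\mathcal F$ does not increase the $L^2$ distance to $F_j\in\mathcal F$. Also,
\begin{equation}\label{sphere}
\gamma_j^+-\alpha_j=\hat a_j-a_j^*+O(\|\hat a_j\|^2+e^2).
\end{equation}
Consequently
\[
e(\theta^+)=O_p\big(e^{3/2}+K^{-s}+\sqrt{K/n}\big).
\]

\emph{Iteration.} Take $K=\lceil n^{1/(2s+1)}\rceil$ and start from (\ref{start}). After $M$ updates,
\[
e=O_p\big(\tau_n^{(3/2)^M}+n^{-s/(2s+1)}\big)=O_p\big(n^{-s/(2s+1)}\big),
\]
because $(3/2)^M\ge p+2$.\qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:index}.}\\
In Step 4 we have $e=O_p(n^{-2/5})$ and $K=\lceil n^{3/10}\rceil$. The remainder in (\ref{expand}) is $O_p(n^{-11/20})$, and that in (\ref{sphere}) is $O_p(n^{-7/10})$. Fix $v$. Let $\Delta_n^v\in\TT_{\theta,K}$ solve $\langle B\Delta,\Delta_n^v\rangle=\sum_jv_j^Ta_j$ for all $\Delta\in\TT_{\theta,K}$. Then
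\begin{equation}\label{linear}
v^T(\hat\alpha-\alpha)=(P_n-E)\big\langle\zeta,\ D_\theta(X,\hat g(X))\Delta_n^v\big\rangle+o_p(n^{-1/2}).
\end{equation}

Let $\bar\Delta$ be the projection of $\Delta^v$ on $\TT_{\theta,K}$. Since $K\to\infty$ and $\gamma_j\to\alpha_j$ in probability, $\|\bar\Delta-\Delta^v\|=o_p(1)$. Every $\Delta\in\TT_{\theta,K}$ is within $Ce\|\Delta\|$ of $\TT_0$. So (\ref{riesz}), (\ref{B}) and Lemma \ref{lem:stab} give, uniformly in $\Delta\in\TT_{\theta,K}$,
\[
\langle B\Delta,\bar\Delta\rangle=\sum_jv_j^Ta_j+o_p(1)\|\Delta\| .
\]
Thus $\|B^*(\Delta_n^v-\bar\Delta)\|=o_p(1)$, and $\Delta_n^v\to\Delta^v$ in probability. By (\ref{bounded}) and Lemma \ref{lem:stab}, $\|D_\theta(\cdot,\hat g)\Delta_n^v-A_0\Delta^v\|_2=o_p(1)$.

The function $\zeta$ is uniformly bounded, and it converges in probability to $\rho_0(x,T(y))$ for $x\notin\partial\Omega_0$. Hence the summand in (\ref{linear}) is at $L^2$ distance $o_p(1)$ from
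\[
\psi_v(X,Y)=\langle\rho_0(X,T(Y)),A_0\Delta^v(X)\rangle .
\]
This function is square integrable, and its mean is zero because $\rho_0(x,g(x))=0$. The last part of the sample is independent of the others. Chebyshev's inequality, applied conditionally, gives $v^T(\hat\alpha-\alpha)=P_n\psi_v+o_p(n^{-1/2})$. The central limit theorem and the Cram\'er--Wold device finish the proof.\qed

\medskip\noindent\textbf{Proof of Proposition \ref{prop:generic}.}\\
First, every measurable solution of $\sum_j\pi_j(x)u_j(\alpha_j^Tx)=0$ on $\Omega_0$ is essentially bounded. Indeed, each $\Omega_{j,z}$ contains a disc of fixed radius, on which the other indices have bounded densities. So for a large constant $C$, and for almost every $z$, some point of this disc satisfies the equation and has $|u_i(\alpha_i^Tx)|\le C$ for all $i\ne j$. This bounds $u_j(z)$.

Let $\mathcal G(\pi)$ be the operator on $L^2(I)^k$ of the form $\int_{\Omega_0}\{\sum_j\pi_j(x)u_j(\alpha_j^Tx)\}^2dx$. As for (\ref{scalarcoer}), it is an invertible multiplication operator plus a compact operator. So (C6) holds exactly when $\mathcal G(\pi)$ is invertible, which is an open condition on $\pi$.

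For density, choose a unit vector $v$ parallel to no $\alpha_j$. Let $\chi_1,\dots,\chi_k$ be nonzero, nonnegative, continuous functions on $\R$ with disjoint supports and a common short period. Put $\pi_j^*(x)=\chi_j(v^Tx)$. If the period is short enough, the integrals of $(\pi_j^*)^2$ over the sections $\Omega_{j,z}$ are bounded away from zero. Write
\[
\mathcal G((1-t)\pi+t\pi^*)=\Lambda_t+\Xi_t
\]
for the diagonal and off-diagonal parts. Both are polynomials in $t$. The operator $\Lambda_t$ is invertible on a connected complex neighborhood of $[0,1]$, $\Xi_t$ is compact, and $\Xi_1=0$.

The analytic Fredholm theorem (Reed and Simon, 1980, Theorem VI.14) states that the identity plus an analytic family of compact operators on a connected open set is either nowhere invertible or invertible off a discrete set. Applied to $\Id+\Lambda_t^{-1}\Xi_t$, it gives invertibility for all small $t>0$. Dividing the functions $(1-t)\pi_j+t\pi_j^*$ by their sum does not affect (C6), and the resulting proportions tend to $\pi$ as $t\to0$.\qed

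\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ai, C. and Chen, X. (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. \emph{Econometrica}, 71, 1795--1843.
\item Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.}, 37, 3099--3132.
\item Barak, B., Dvir, Z., Wigderson, A. and Yehudayoff, A. (2011). Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. \emph{Proc. STOC}; arXiv:1009.4375.
\item Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. \emph{J. Amer. Statist. Assoc.}, 80, 580--598.
\item Buhmann, M. D. and Pinkus, A. (1999). Identifying linear combinations of ridge functions. \emph{Adv. Appl. Math.}, 22, 103--118.
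\item Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. \emph{Ann. Statist.}, 17, 453--510.
\item Dvir, Z., Saraf, S. and Wigderson, A. (2014). Improved rank bounds for design matrices and a new proof of Kelly's theorem. \emph{Forum Math. Sigma}, 2, e4.
\item Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. \emph{Ann. Statist.}, 31, 201--224.
\item Henry, M., Kitamura, Y. and Salani\'e, B. (2014). Partial identification of finite mixtures in econometric models. \emph{Quant. Econ.}, 5, 123--144.
\item Huang, M., Li, R. and Wang, S. (2013). Nonparametric mixture of regression models. \emph{J. Amer. Statist. Assoc.}, 108, 929--941.
\item Huang, M. and Yao, W. (2012). Mixture of regression models with varying mixing proportions: a semiparametric approach. \emph{J. Amer. Statist. Assoc.}, 107, 711--724.
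\item Hunter, D. R. and Young, D. S. (2012). Semiparametric mixtures of regressions. \emph{J. Nonparametr. Stat.}, 24, 19--38.
\item Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.
\item Ma, Y., Wang, S., Xu, L. and Yao, W. (2018). Semiparametric mixture regression with unspecified error distributions. arXiv:1811.01117.
\item Reed, M. and Simon, B. (1980). \emph{Methods of Modern Mathematical Physics I: Functional Analysis}. Academic Press.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10, 1040--1053.
\item Teng, J.-C., Fan, S.-H., Chiang, C.-T. and Lim, A. (2026). Efficient estimation and consistent class number selection for semiparametric class-specific index regression. arXiv:2611.10401.
\item Xiang, S. and Yao, W. (2016). Mixture of regression models with single-index. arXiv:1602.06610.
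\item Xiang, S. and Yao, W. (2017). Semiparametric mixtures of regressions with single-index for model based clustering. arXiv:1708.04142.
\item Yuan, M. (2011). On the identifiability of additive index models. \emph{Statist. Sinica}, 21, 1901--1911.
\end{list}

\end{document}
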